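# What Label Noise Costs LoRA: The Exact Information Capacity of a Low-Rank Adapter

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank limits how much label noise an adapter can memorize. We ask how much *signal* it can learn from noisy labels when data are unlimited, and obtain three results. First, if a fraction $\eta$ of the labels is redrawn at random, a rank-$r$ softmax adapter lowers the cross-entropy by at most $\frac r2\log\frac1{\eta(2-\eta)}$ nats, beyond an explicit contribution of the frozen weights. This holds for every feature distribution and number of classes, and the constant is optimal for every $r$ and $\eta$. Without noise, rank one can gain arbitrarily much. Second, we find the approximation error at every subpolynomial rank, with its leading constant, on a canonical $d$-class task. With a zero frozen head, excess loss $\varepsilon$ needs rank $(1+o(1))\,\eta\log^2 d/(2\varepsilon)$, which increases with the noise. Third, rank discrepancy, a statistic proposed for detecting mislabeled samples, reverses direction below an explicit critical rank, where it points to the clean samples. The main tool is a sharp coupling inequality with an elementary proof.

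## 1 Introduction

Low-Rank Adaptation (LoRA) trains an update $BA$ of rank $r$ on top of a frozen matrix $W_0$ (Hu et al., 2022). Steele (2026) explains its robustness to label noise by its limited ability to memorize. That framework has an approximation error that depends on rank alone, and a noise term that vanishes as the sample grows. It recommends lower rank for noisier data, including under cross-entropy. It also motivates RACT, an algorithm that flags a sample when a high-rank adapter fits it better than a low-rank one.

**The price of noise.** Does noise leave the approximation error unchanged? On clean labels, a softmax needs only to put the correct class first, after which it can scale up its logits. On noisy labels, it must favor the correct class while keeping all the wrong classes about equally likely. This second requirement uses rank, and more data do not remove it. We determine how much rank it uses.

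**Our contributions.**

1. **Information capacity (Theorem 1).** One unit of rank is worth at most $\frac12\log\frac1{\eta(2-\eta)}$ nats. The bound is non-asymptotic, allows arbitrary frozen weights, and is sharp in both of its terms.
2. **Rank–noise tradeoff (Theorem 2).** The approximation error falls linearly up to a critical rank $r_c\asymp\log d$. For much larger ranks it decays like $1/r$, with a coefficient proportional to $\eta$.
3. **Discrepancy reversal (Theorem 3).** The loss on mislabeled samples *rises* with rank until $r_c$ and falls afterwards. RACT's statistic has the intended behavior above $r_c$ and the opposite behavior below it.

**Key finding.** Label noise gives a low-rank softmax a finite capacity for signal. That capacity equals the mutual information between two $r$-dimensional standard Gaussian vectors with correlation $1-\eta$.

## 2 Related Work

**Rank in LoRA.** Zeng and Lee (2024) study expressivity, and Conangla Planes (2026) proves rank–error bounds for attention. Tan et al. (2026) measure adapter memorization in bits, and Ma (2026) sweeps rank under label noise. The tradeoff and the discrepancy statistic examined here come from Steele (2026). Our results concern the population loss, where nothing is memorized.

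**The softmax bottleneck.** Yang et al. (2018) observed that a narrow softmax cannot represent a log-probability matrix of high rank. Ganea et al. (2019) bound the resulting squared error in log-probabilities. For a *fixed* output matrix, they also identify the least cross-entropy with a maximum entropy under moment constraints. We use the easy direction of that duality. Our contribution is a sharp bound over *all* output matrices.

**Label smoothing.** Our population loss is also the label-smoothing loss. Its minimizers with free features are understood when the dimension is at least the number of classes (Zhou et al., 2022; Guo et al., 2024). We treat ranks far below that number.

**Couplings and localization.** The closest result to our Lemma 1 is due to Zou et al. (2026). They show that every law can be coupled to itself with at least the correlation that a Gaussian achieves for the same covariance and mutual information. We need two stronger properties at the Gaussian information cost. The whole conditional mean must be linear, because $A$ is unconstrained. No nonlinear function may have a larger correlation, because $W_0$ is arbitrary.

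The construction uses a discrete step of Eldan's (2013) covariance-normalized stochastic localization. Information bounds for localization appear in Eldan (2020) and El Alaoui and Montanari (2022). To reach the sharp constant, we track the information between two samples from the localized measure.

## 3 Theoretical Framework

### 3.1 Problem Setup

Let $x\in\mathbb R^k$ be an integrable feature vector. Its clean label $y^*\in[d]$ has law $\pi$, with full support. Fix $\eta\in(0,1)$ and write $t=1-\eta$. The observed label $\tilde y$ equals $y^*$ with probability $t$ and is otherwise an independent draw from $\pi$. For uniform $\pi$, this is symmetric noise.

A rank-$r$ adapter has logits and population loss
$$f(x)=(W_0+BA)x+b,\qquad L(f)=\mathbb E\,\ell(f(x),\tilde y),\qquad \ell(z,j)=\log\sum_i e^{z_i}-z_j .$$
Here $B\in\mathbb R^{d\times r}$, $A\in\mathbb R^{r\times k}$ and $b\in\mathbb R^d$ are unconstrained. Let $L_r^*$ be the infimum of $L$. The best constant predictor has loss $H(\pi)$. Logarithms are natural.

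**Definition 1 (Frozen Margin).** Let $M_{yj}=\mathbb E[(W_0x)_j\mid y^*=y]$ and $\Sigma=\operatorname{diag}\pi-\pi\pi^\top$. The frozen margin $\kappa_0$ is the sum of the positive eigenvalues of $\frac12\Sigma^{1/2}(M+M^\top)\Sigma^{1/2}$.

It is zero when $W_0=0$, or more generally when the mean frozen logits do not depend on the class.

**Definition 2 (Prototype Task).** In the prototype task, $y^*$ is uniform, $x=e_{y^*}\in\mathbb R^d$, and $W_0=\kappa I$ with $\kappa\ge0$. Thus $\kappa_0=\kappa(1-1/d)$. We call $\Lambda=\log d-\kappa$ the *missing margin*.

Three increasing functions on $[0,1)$ appear throughout:
$$g(\rho)=\tfrac12\log\frac1{1-\rho^2},\qquad c(\rho)=g(\rho)+\frac{\rho}{1+\rho},\qquad w(\rho)=\frac{\rho^2}{1-\rho^2}-g(\rho).$$
They vanish at zero and satisfy
$$\rho\,c(\rho)-(1-\rho)\,w(\rho)=g(\rho),\qquad g'=c+w. \tag{1}$$

**Remark 1 (Scope).** The clean label need not be a function of $x$. Theorem 1 therefore covers every joint law with $\mathbb P(\tilde y=j\mid x)\ge\eta\,\mathbb P(\tilde y=j)$ for all $j$, including instance-dependent noise with this floor. Its proof also allows any integrable map into $\mathbb R^r$ in place of $Ax$. If the bias $b$ is not trained, all lower bounds on the loss remain valid, and our constructions need one more unit of rank.

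### 3.2 Theorem 1: Information Capacity

**Theorem 1 (Information Capacity).** For every task and every rank-$r$ adapter,
$$H(\pi)-L(f)\;\le\;(1-\eta)\,\kappa_0+\frac r2\log\frac1{\eta(2-\eta)} .$$
The bound is sharp. On the prototype task, for every fixed $r$, $\eta$ and $\kappa$,
$$\lim_{d\to\infty}\,(\log d-L_r^*)=(1-\eta)\,\kappa+\frac r2\log\frac1{\eta(2-\eta)} .$$

The second term equals $r\,g(t)$. The theorem rests on the following lemma. Write
$$N_{\pi,t}=t\operatorname{diag}\pi+(1-t)\pi\pi^\top$$
for the joint law of $(y^*,\tilde y)$, and $I(\Gamma)$ for the mutual information of a pair with joint law $\Gamma$.

**Lemma 1 (Linear Self-Coupling).** For every probability vector $\pi$, every $B\in\mathbb R^{d\times r}$ and every $t\in[0,1)$, there is a symmetric joint law $\Gamma$ on $[d]^2$, with both marginals $\pi$, such that
$$(N_{\pi,t}-\Gamma)B=0,\qquad 0\preceq N_{\pi,t}-\Gamma\preceq t\Sigma,\qquad I(\Gamma)\le r\,g(t).$$

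In particular, every centered, finitely supported random vector $X\in\mathbb R^r$ belongs to an exchangeable pair $(X,X')$ with $\mathbb E[X'\mid X]=tX$, maximal correlation at most $t$, and $I(X;X')\le-\frac r2\log(1-t^2)$.

*Proof Sketch.* The adapter sees a label only through the corresponding row of $B$ and entry of $b$. Its mean logit is therefore the same under $\Gamma$ as under the true noise channel. It cannot gain more than $I(\Gamma)$, and the matrix inequality controls the contribution of $W_0$.

To construct $\Gamma$, split $\pi$ into small linear tilts of size $a$ and couple within each tilt. One split raises the correlation by at least $(1-t)a^2/r$ and costs at most $a^2t/(1+t)$ nats, to leading order. The ratio of cost to gain is $r\,g'(t)$. Gaussian class embeddings give sharpness. Complete proofs are in Appendices A.1 and A.2.

**Interpretation.** On the clean prototype task, the logits $a(2yj-j^2)$ for input $e_y$ and class $j$ use rank one and a bias. Their loss tends to zero as $a\to\infty$, so rank one gains all $\log d$ nats. Any positive noise rate reduces the adapter's contribution to a constant independent of $d$.

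**Remark 2 (The Noiseless Limit).** As $\eta\to0$, Theorem 1 yields the inverse logarithmic Sobolev inequality of Artstein-Avidan et al. (2012), with its sharp constant, for potentials whose Hessian is bounded above and away from zero (Appendix A.5). That inequality is a functional form of affine isoperimetry.

### 3.3 Theorem 2: Rank–Noise Tradeoff

Let $\mathrm{Bias}_r=L_r^*-H(\tilde y\mid x)$ be the excess over the Bayes loss. It bounds from below the excess loss of every rank-$r$ adapter, however trained.

**Assumption 1 (Many Classes).** The task is the prototype task, $\eta$ is fixed, $d\to\infty$, and $0\le\kappa\le(1-\gamma)\log d$ for a fixed $\gamma>0$.

Define the *critical rank* and the *effective correlation* by
$$r_c=\frac{\Lambda}{c(1-\eta)},\qquad \rho_r=\min\{1-\eta,\;c^{-1}(\Lambda/r)\}.$$

**Theorem 2 (Rank–Noise Tradeoff).** Under Assumption 1, if $1\le r\le d^{o(1)}$, then $\mathrm{Bias}_r=(1+o(1))\,\Phi_r$, where
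$$\Phi_r=\eta\max_{0\le\rho\le1-\eta}\frac{\rho\Lambda-r\,g(\rho)}{1-\rho}
=\begin{cases}(1-\eta)\Lambda-r\,g(1-\eta),& r\le r_c,\\[2pt] \eta\,r\,w(\rho_r),& r\ge r_c.\end{cases}$$
If $r/\Lambda\to\infty$, then $\Phi_r\sim\eta\Lambda^2/(2r)$. Hence, for fixed $\varepsilon>0$, the least rank with $\mathrm{Bias}_r\le\varepsilon$ is
$$(1+o(1))\,\frac{\eta\,(\log d-\kappa)^2}{2\varepsilon}.$$
The lower bounds hold on every task with uniform classes, $y^*$ determined by $x$, and $\kappa_0\le\kappa$.

*Proof Sketch.* Mix the identity coupling with the coupling from Lemma 1 at correlation $\rho$, in proportions that give total correlation $1-\eta$. Optimizing over $\rho$ gives the lower bound. Random Gaussian and binary embeddings match it. See Appendix A.3.

**Implications.** Steele (2026) derives a tradeoff for squared loss and proposes that its scaling carries over to cross-entropy. Theorem 2 shows that the bias term does not carry over. Here that term is zero on clean labels and is created entirely by the noise.

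This can reverse the resulting advice. Balancing $\eta\Lambda^2/(2r)$ against Steele's estimation term $(1+\eta)rd/n$ gives a rank of order $\Lambda\sqrt{\eta n/((1+\eta)d)}$, which increases with $\eta$. This calculation takes the estimation term as given, and applies when the resulting rank satisfies $\Lambda\ll r\le d^{o(1)}$.

## 4 RACT Without Memorization

### 4.1 Key Insight: Confidence Penalizes Wrong Labels

For adapters of ranks $r_L<r_H$, the rank discrepancy of a sample is
$$D=\ell(f_{r_H}(x),\tilde y)-\ell(f_{r_L}(x),\tilde y).$$
RACT flags the sample when $D\le-\tau$, for a threshold $\tau>0$. The rationale is that extra rank is spent on memorizing wrong labels. An adapter that is short of capacity for the signal spends it on the correct class instead, and this makes a typical wrong label less likely.

### 4.2 Theorem 3: Discrepancy Reversal

Call a sequence of rank-$r$ adapters *near-optimal* if $L(f)\le L_r^*+o(\log d)$.

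**Theorem 3 (Discrepancy Reversal).** Under Assumption 1, every near-optimal sequence with $r=O(\log d)$ satisfies
$$\mathbb E[\ell\mid\tilde y=y^*]=\Lambda-r\,c(\rho_r)+o(\log d),$$
$$\mathbb E[\ell\mid\tilde y\ne y^*]=\log d+r\,w(\rho_r)+o(\log d).$$
For two such sequences with $r_H-r_L\asymp\log d$, the mean discrepancies are as follows, up to $o(\log d)$. Every nonzero entry has order $\log d$.

| Ranks | Clean samples | Mislabeled samples |
|---|---|---|
| $r_L<r_H\le r_c$ | $-(r_H-r_L)\,c(1-\eta)<0$ | $(r_H-r_L)\,w(1-\eta)>0$ |
| $r_c\le r_L<r_H$ | $0$ | $(\Phi_{r_H}-\Phi_{r_L})/\eta<0$ |

In the first regime, there are near-optimal adapters for which RACT, with any fixed threshold, flags a fraction $1-o(1)$ of the clean samples and a fraction $o(1)$ of the mislabeled ones.

*Proof Sketch.* The loss of a fixed adapter is affine in the noise rate. For a near-optimal adapter, this line must be asymptotically tangent to the curve from Theorem 2. Its endpoints give the two conditional losses. See Appendix A.4.

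**Remark 3 (Training Sets).** Suppose that $n/(d^2\log d)\to\infty$. Every pair $(y^*,\tilde y)$ has probability at least $\eta/d^2$. By Chernoff's inequality and a union bound, all empirical frequencies are then $1+o(1)$ times their probabilities, with probability tending to one. Since $\ell\ge0$, the same holds for the average losses, uniformly in $f$. Theorem 3 therefore also describes approximate empirical risk minimizers on their own training set.

Steele's separation proposition assumes that the larger adapter has enough parameters to memorize the corrupted labels. Theorem 3 concerns the regime where it does not. The second row of the table shows that the predicted signs can occur on fresh data, so observing them is not by itself evidence of memorization.

## 5 Numerical Values and Limitations

### 5.1 Size of the Effects

The table evaluates our formulas at the noise rates used by Steele (2026). The last column takes $d=1000$ and $\kappa=0$.

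| $\eta$ | Nats per rank, $g(1-\eta)$ | $c(1-\eta)$ | $w(1-\eta)$ | $r_c$ |
|---|---|---|---|---|
| 0.2 | 0.511 | 0.955 | 1.267 | 7.2 |
| 0.3 | 0.337 | 0.748 | 0.624 | 9.2 |
| 0.4 | 0.223 | 0.598 | 0.339 | 11.5 |

**Observations.** With 1000 balanced classes and $\eta=0.3$, perfect features carry 4.23 nats about the observed label. By Theorem 1, a rank-4 adapter on a zero head extracts at most 1.35 of them, whatever the features. The listed critical ranks lie between RACT's default ranks of 4 and 16, although the transition is proved only as $d\to\infty$.

### 5.2 Limitations

**Placement.** The adapter acts on the logits. Adapters inside a deep network can produce logit updates of higher rank.

**Number of classes.** Theorems 2 and 3 are asymptotic. They make no prediction for Steele's benchmarks, which have at most ten classes. We report no experiments.

**Objective.** The results concern cross-entropy and do not bound top-1 accuracy. Forward loss correction (Patrini et al., 2017) predicts $(1-\eta)\operatorname{softmax}(f)+\eta\pi$ and falls outside the theorem. With it, rank one approaches the Bayes loss on the prototype task.

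## 6 Conclusion

Under label noise, a low-rank softmax has a finite capacity for signal, and we have computed it exactly. The same coupling inequality determines the rank needed for a given loss and the rank at which discrepancy-based detection reverses.

**Future directions.** It remains to find the approximation error at ranks polynomial in $d$, and to analyze sample sizes at which this effect competes with memorization.

## Impact Statement

This work is theoretical. It identifies a regime in which a data-cleaning rule can discard correct labels and keep incorrect ones. Checking the rule's direction on a few verified samples would reveal this failure.

## A Extended Proofs

We write $h$ for binary entropy. We use the Donsker–Varadhan inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_P\psi-\log\mathbb E_Qe^{\psi}$, valid for every bounded $\psi$.

### A.1 Complete Proof of Lemma 1

Fix $B$, and let $\mathcal K$ be the convex cone of symmetric positive semidefinite matrices $\Delta$ with $\Delta\mathbf 1=0$ and $\Delta B=0$. Here $\pi$ ranges over the closed simplex.

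Call $\Gamma$ *admissible for $(\pi,t)$* if it is entrywise nonnegative, positive semidefinite, and satisfies $N_{\pi,t}-\Gamma\in\mathcal K$. Such a $\Gamma$ is a symmetric joint law with marginals $\pi$. Testing it on $v-(\pi^\top v)\mathbf 1$ gives $\Gamma\succeq\pi\pi^\top$, so $N_{\pi,t}-\Gamma\preceq t\Sigma$.

The admissible set is compact and contains $N_{\pi,t}$. Let $V(\pi,t)$ be the minimum of $I$ on it. It suffices to prove that $V(\pi,t)\le r\,g(t)$.

**Step 1: $V$ is upper semicontinuous.** Let $(\pi_n,t_n)\to(\pi,t)$, with corresponding matrices $N_n\to N$. Convexity of relative entropy gives $V(\pi_n,t_n)\le I(N_n)\le t_n\log d$, which settles the case $t=0$.

Let $t>0$ and $\theta\in(0,1)$. For large $n$, the matrix $N_n-\theta N$ is entrywise nonnegative. We claim that it is also positive semidefinite. Write $\pi_n=(1-\epsilon_n)\pi+\epsilon_n\nu_n$, with probability vectors $\nu_n$ and $\epsilon_n\to0$. If $\mathbb E_{\pi_n}v^2=0$, both quadratic forms vanish at $v$. If $\mathbb E_{\pi_n}v^2=1$, then
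$$\mathbb E_\pi v^2\le(1-\epsilon_n)^{-1},\qquad |\mathbb E_{\pi_n}v-(1-\epsilon_n)\mathbb E_\pi v|\le\sqrt{\epsilon_n}.$$
Since $v^\top Nv=t\,\mathbb E_\pi v^2+(1-t)(\mathbb E_\pi v)^2$, it follows that $v^\top Nv\le v^\top N_nv+o(1)$, uniformly in such $v$. Also $v^\top N_nv\ge t_n$. This proves the claim.

If $\Gamma$ is optimal for $(\pi,t)$, then $\theta\Gamma+N_n-\theta N$ is therefore admissible for $(\pi_n,t_n)$. By continuity of $I$,
$$\limsup_n V(\pi_n,t_n)\le I(\theta\Gamma+(1-\theta)N).$$
Now let $\theta\uparrow1$.

**Step 2: Splitting the marginal.** Fix $(\pi,t)$ with $t>0$, and put $\eta=1-t$. Let $m\le r$ be the dimension in $L^2(\pi)$ of the span of the centered columns of $B$. If $m=0$, then $\Sigma B=0$, so $\pi\pi^\top$ is admissible and $V(\pi,t)=0$.

Otherwise choose an orthonormal basis $\phi_1,\dots,\phi_m$ consisting of linear combinations of these centered columns, and set $\phi_{-i}=-\phi_i$. For small $a>0$, define
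$$\pi^i=\pi(1+a\phi_i),\qquad \eta'=\frac{\eta}{1-a^2/m},\qquad t'=1-\eta'\in(0,t),$$
where products of vectors are entrywise. Each $\pi^i$ is a probability vector. Let $\Gamma^i$ be optimal for $(\pi^i,t')$. Draw $U$ uniformly from $\{\pm1,\dots,\pm m\}$, then draw $(J,J')\sim\Gamma^U$. The law of $(J,J')$ is $\Gamma=\mathbb E\,\Gamma^U$.

Put $S=\sum_{i=1}^m(\pi\phi_i)(\pi\phi_i)^\top$. Then $\mathbb E\,\pi^U(\pi^U)^\top=\pi\pi^\top+(a^2/m)S$. Since $\eta'-\eta=\eta'a^2/m$,
$$N_{\pi,t}-\mathbb E\,N_{\pi^U,t'}=(\eta'-\eta)(\Sigma-S).$$
By Bessel's inequality,
$$v^\top(\Sigma-S)v=\operatorname{Var}_\pi v-\sum_{i=1}^m\operatorname{Cov}_\pi(v,\phi_i)^2\ge0,$$
with equality for $v=\mathbf 1$ and for each column of $B$. Hence $\Sigma-S\in\mathcal K$, and $\Gamma$ is admissible for $(\pi,t)$. In particular,
$$\phi_i^\top\Gamma\phi_i=\phi_i^\top N_{\pi,t}\phi_i=t. \tag{2}$$

**Step 3: The information cost of a split.** The chain rule gives
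$$I(J;J')=I(J;J'\mid U)+2I(J;U)-I(J,J';U).$$
The first term is $\mathbb E\,V(\pi^U,t')$. Taylor expansion gives
$$I(J;U)=\mathbb E\,\mathrm{KL}(\pi^U\|\pi)=a^2/2+O(a^3).$$

For the last term, apply Donsker–Varadhan with
$$\psi=\frac{a\,(\phi_U(J)+\phi_U(J'))}{1+t}.$$
Its mean under the joint law is $2a^2/(1+t)$. When $U$ is independent of $(J,J')$, its mean is zero and its second moment is $2a^2/(1+t)$, by (2). Also $|\psi|=O(a)$. Thus $I(J,J';U)\ge a^2/(1+t)-O(a^3)$, and
$$V(\pi,t)\le\mathbb E\,V(\pi^U,t')+\frac{t}{1+t}\,a^2+O(a^3). \tag{3}$$
The implied constants may depend on $\pi$, $t$ and $B$, but not on $a$.

**Step 4: A maximum principle.** Suppose that $V(\pi_0,t_0)>r\,g(t_0)$. Choose $\lambda>r$ with $V(\pi_0,t_0)>\lambda g(t_0)$. By Step 1, $V-\lambda g$ attains a positive maximum on the product of the simplex and $[0,t_0]$, say at $(\pi,t)$. There $V>0$, so $t>0$ and $m\ge1$.

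We have $t-t'=(1-t)a^2/m+O(a^4)$ and $g'(t)=t/(1-t^2)$. Maximality gives, for every $i$,
$$V(\pi^i,t')\le V(\pi,t)-\lambda\,(g(t)-g(t'))=V(\pi,t)-\frac\lambda m\,\frac{t}{1+t}\,a^2+O(a^4).$$
Since $\lambda>m$, this contradicts (3) for small $a$. ∎

### A.2 Complete Proof of Theorem 1

**Step 1: From couplings to losses.** Let $Q$ be a symmetric joint law of $(J,J')$ with marginals $\pi$. Suppose that $\Delta=N_{\pi,t}-Q$ satisfies $\Delta B=0$ and $0\preceq\Delta\preceq\theta\Sigma$. We claim that, for all $A$ and $b$,
$$L(f)\ge H_Q(J'\mid J)-\theta\kappa_0. \tag{4}$$

Let $F_{yj}=\mathbb E[f(x)_j\mid y^*=y]$. Apply Gibbs' inequality $\log\sum_je^{z_j}\ge q^\top z+H(q)$ with $z=f(x)$ and $q=Q(\cdot\mid y^*)$. Since $\mathbb E f(x)_{\tilde y}=\langle N_{\pi,t},F\rangle$, we obtain
$$L(f)\ge H_Q(J'\mid J)-\langle\Delta,F\rangle .$$
The term $BAx$ contributes nothing to $\langle\Delta,F\rangle$, because $\Delta B=0$. The bias contributes nothing, because $\mathbf 1^\top\Delta=0$. Finally, $\Delta=\theta\Sigma^{1/2}O\Sigma^{1/2}$ for some $0\preceq O\preceq I$, so $\langle\Delta,M\rangle\le\theta\kappa_0$. This proves (4).

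**Step 2: The capacity bound.** Take $Q=\Gamma$ from Lemma 1 and $\theta=t$. Then $H_Q(J'\mid J)\ge H(\pi)-r\,g(t)$, and (4) is the stated inequality.

**Step 3: Gaussian adapters.** Consider the prototype task, and let $0<\rho\le t$. Let $K(u,\cdot)$ be the density of $\mathcal N(\rho u,(1-\rho^2)I_r)$ relative to $\mathcal N(0,I_r)$. This is the Mehler kernel:
$$\log K(u,v)=r\,g(\rho)+\frac{2\rho\langle u,v\rangle-\rho^2|u|^2-\rho^2|v|^2}{2(1-\rho^2)} .$$
Draw independent standard Gaussian vectors $u_1,\dots,u_d$. Give $B$ the rows $u_j$, give $A$ the columns $\rho u_y/(1-\rho^2)$, and set $b_j=-\rho^2|u_j|^2/(2(1-\rho^2))$. Up to a term independent of $j$, the logits on input $e_y$ are
$$z_{yj}=\kappa\mathbf 1\{j=y\}+\log K(u_y,u_j).$$
For $j\ne y$,
$$\mathbb Ez_{yy}=\kappa+r\,c(\rho),\qquad \mathbb Ez_{yj}=-r\,w(\rho),\qquad \mathbb E[e^{z_{yj}}\mid u_y]=1. \tag{5}$$
Each logit has variance $O(r)$, uniformly in $\rho\le t$.

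Let $Z_y=\sum_je^{z_{yj}}$. By (5),
$$\mathbb E[Z_y/d\mid u_y]\le1+e^{-\Lambda}K(u_y,u_y),\qquad \mathbb Ez_{y^*\tilde y}\ge t(\kappa+r\,c(\rho))-\eta r\,w(\rho). \tag{6}$$
Jensen's inequality now yields
$$\mathbb EL(f)\le\eta\log d+t(\Lambda-r\,c(\rho))+\eta r\,w(\rho)+R, \tag{7}$$
where $R=\mathbb E\log(1+e^{-\Lambda}K(u_1,u_1))$.

**Step 4: Sharpness.** Take $\rho=t$. By (1), the right side of (7) is $\log d-t\kappa-r\,g(t)+R$. For fixed $r$, $\eta$ and $\kappa$, dominated convergence gives $R\to0$ as $d\to\infty$. Together with Step 2, this proves the limit. ∎

### A.3 Complete Proof of Theorem 2

**Step 1: The variational formula.** The derivative of $(\rho\Lambda-r\,g(\rho))/(1-\rho)$ is $(\Lambda-r\,c(\rho))/(1-\rho)^2$. The maximizer is therefore $\rho_r$, and (1) gives both stated expressions for $\Phi_r$. They can be written together as
$$\Phi_r=t(\Lambda-r\,c(\rho_r))+\eta r\,w(\rho_r). \tag{8}$$

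By passing to subsequences, it suffices to treat two cases.

- If $r=O(\Lambda)$, testing a small fixed $\rho$ shows that $\Phi_r\asymp\Lambda$.
- If $r/\Lambda\to\infty$, the expansions $c(\rho)\sim\rho$ and $g(\rho)\sim w(\rho)\sim\rho^2/2$ give $\rho_r\sim\Lambda/r$ and $\Phi_r\sim\eta\Lambda^2/(2r)$.

Conditioning on whether the label was redrawn shows that the Bayes loss satisfies
$$\eta\log d\le H(\tilde y\mid x)\le\eta\log d+h(\eta). \tag{9}$$

**Step 2: Lower bound.** This step uses only uniform classes, (9), and $\kappa_0\le\kappa$. Fix $B$, and put $\rho=\rho_r$ and $s=\eta/(1-\rho)\le1$. Take $\Gamma$ from Lemma 1 at correlation $\rho$, and set
$$Q=(1-s)\operatorname{diag}\pi+s\Gamma .$$
Then $N_{\pi,t}-Q=s(N_{\pi,\rho}-\Gamma)$. So (4) applies with $\theta=s\rho=s-\eta$.

Let $\zeta$ indicate that $(J,J')$ was drawn from the component $\Gamma$. It is independent of $J$. The guess $\mathbf 1\{J\ne J'\}$ for $\zeta$ is wrong with probability $s\delta$, where $\delta=\operatorname{tr}\Gamma$. By Fano's inequality,
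$$\begin{aligned}H_Q(J'\mid J)&=h(s)+s(\log d-I(\Gamma))-H(\zeta\mid J,J')\\&\ge h(s)+s(\log d-r\,g(\rho))-h(s\delta).\end{aligned}$$
Combining this with (4), (9), and $\Phi_r=s(\rho\Lambda-r\,g(\rho))$ gives
$$L(f)-H(\tilde y\mid x)\ge\Phi_r+h(s)-h(\eta)-h(s\delta).$$

If $r=O(\Lambda)$, the last three terms are $O(1)=o(\Phi_r)$.

If $r/\Lambda\to\infty$, then $h(s)-h(\eta)=O(\Lambda/r)=o(\Phi_r)$. Donsker–Varadhan with $\psi=\frac12(\log d)\mathbf 1\{J=J'\}$ gives
$$\delta\le\bar\delta:=\frac{2\,(r\,g(\rho)+d^{-1/2})}{\log d}\asymp\frac\Lambda r,$$
where we used $r\le d^{o(1)}$ and $\Lambda\asymp\log d$. Since $\bar\delta\to0$,
$$h(s\delta)\le\bar\delta\log(e/\bar\delta)=O(\Lambda\log r/r)=o(\Phi_r).$$
All these estimates are uniform in the adapter.

**Step 3: Upper bound for $r=O(\Lambda)$.** Use the Gaussian adapter with $\rho=\rho_r$. The variable $\log K(u_1,u_1)$ has mean $r\,c(\rho_r)\le\Lambda$ and variance $O(r)$, so $R=O(\sqrt r)$. Equations (7)–(9) give $\mathrm{Bias}_r\le\Phi_r+O(\sqrt r)=(1+o(1))\Phi_r$.

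**Step 4: Upper bound for $r/\Lambda\to\infty$.** Put $p=t+\eta/d$ and $a_*=\log(pd/\eta)=\log d+O(1)$. Then
$$H(\tilde y\mid x)=\log(e^{a_*}+d-1)-p\,a_* .$$
Let $a\sim\Lambda$ be the smaller root of $\kappa+a-a^2/(2r)=a_*$. Draw $u_1,\dots,u_d$ independently and uniformly from $\{\pm1\}^r$, and use the logits
$$z_{yj}=\kappa\mathbf 1\{j=y\}+(a/r)\langle u_y,u_j\rangle .$$
The diagonal entries equal $\kappa+a$. Each other entry has mean zero and exponential moment $\cosh(a/r)^r\le e^{a^2/(2r)}$. By Jensen's inequality,
$$\begin{aligned}\mathbb EL(f)&\le\log\big(e^{\kappa+a}+(d-1)e^{a^2/(2r)}\big)-p(\kappa+a)\\&=H(\tilde y\mid x)+(1-p)\frac{a^2}{2r}.\end{aligned}$$
The last term is $(1+o(1))\Phi_r$. The formula for the least sufficient rank follows because $\mathrm{Bias}_r$ is nonincreasing in $r$. ∎

### A.4 Complete Proof of Theorem 3

**Step 1: The limiting loss curve.** Pass to a subsequence with $r/\Lambda\to\beta\in[0,\infty)$. Put $\bar\rho=c^{-1}(1/\beta)$, with $\bar\rho=1$ if $\beta=0$. For each fixed noise rate $\xi\in(0,1)$, Theorem 2 and (9) give
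$$\frac{L_r^*(\xi)-\xi\log d}{\Lambda}\to G(\xi):=\begin{cases}\xi\beta\,w(\bar\rho),&\xi\le1-\bar\rho,\\ 1-\xi-\beta\,g(1-\xi),&\xi\ge1-\bar\rho.\end{cases}$$
By (1), the values and derivatives of the two branches agree at their junction. Thus $G$ is differentiable. With $\rho=\min\{t,\bar\rho\}=\lim\rho_r$, its tangent line at $\eta$ is
$$T(\xi)=(1-\xi)(1-\beta\,c(\rho))+\xi\beta\,w(\rho).$$

**Step 2: Conditional losses.** Let $\ell_c$ and $\ell_u$ be the mean losses of $f$ against $y^*$ and against an independent uniform label. Its loss at noise rate $\xi$ is $(1-\xi)\ell_c+\xi\ell_u$. Consider the affine function
$$T_d(\xi)=(1-\xi)\frac{\ell_c}\Lambda+\xi\,\frac{\ell_u-\log d}\Lambda .$$
It is at least $G(\xi)-o(1)$ for every fixed $\xi$, and near-optimality gives $T_d(\eta)\to G(\eta)$. Evaluating at $\eta\pm\epsilon$, and letting $d\to\infty$ and then $\epsilon\to0$, shows that its slope tends to $G'(\eta)$. Hence $T_d(0)\to T(0)$ and $T_d(1)\to T(1)$.

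The mean loss on clean samples is $\ell_c$. On mislabeled samples it is $(d\ell_u-\ell_c)/(d-1)=\ell_u+o(1)$. This proves both formulas.

**Step 3: Signs.** For $r\le r_c$ we have $\rho_r=t$, which gives the first row of the table. For $r\ge r_c$ we have $r\,c(\rho_r)=\Lambda$ and $r\,w(\rho_r)=\Phi_r/\eta$, which gives the second. Testing $\rho_{r_H}$ in the maximum defining $\Phi_{r_L}$ shows that
$$\Phi_{r_L}-\Phi_{r_H}\ge\eta\,(r_H-r_L)\,g(\rho_{r_H}).$$
This has order $\log d$, because $r_H=O(\Lambda)$ keeps $\rho_{r_H}$ away from zero.

**Step 4: Individual samples.** Take the Gaussian adapter with $\rho=\rho_r$. Appendix A.3 gives $\mathbb E[L(f)-L_r^*]=o(\log d)$. By (6) and Jensen's inequality,
$$\mathbb E\big(\log(Z_y/d)\big)_+\le\mathbb E\log\big(2+e^{-\Lambda}K(u_y,u_y)\big)=O(\sqrt r).$$
On the other hand, (6) and (8) give $\mathbb Ez_{y^*\tilde y}\ge t\log d-\Phi_r$. Theorem 2 then implies
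$$\mathbb E\log(Z_y/d)=\mathbb EL(f)+\mathbb Ez_{y^*\tilde y}-\log d\ge-o(\log d).$$
Therefore $\mathbb E|\log(Z_y/d)|=o(\log d)$.

Each logit is within $O(\sqrt r)$ of its mean (5) in $L^1$. So the individual losses $\log Z_y-z_{yj}$ are within $o(\log d)$, in $L^1$, of the two values in the theorem. By Markov's inequality, some realization at each rank is near-optimal and has these losses, up to $o(\log d)$, on all but a vanishing fraction of clean and of mislabeled samples.

For $r_L<r_H\le r_c$, it follows that $D$ is negative of order $\log d$ on almost all clean samples, and positive of that order on almost all mislabeled ones. ∎

### A.5 Complete Proof of Remark 2

Let $v,v'$ be independent with probability density $e^{-\varphi}$ on $\mathbb R^r$. Assume that $\varphi$ is $C^2$ and that its Hessian lies between two positive multiples of the identity. Put
$$D_\varphi(v',v)=\varphi(v')-\varphi(v)-\langle\nabla\varphi(v),v'-v\rangle .$$
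Integration by parts gives $\mathbb ED_\varphi(v',v)=r$.

Draw independent copies $v_1,\dots,v_d$ of $v$. On the prototype task with $\kappa=0$, the logits $z_{yj}=-D_\varphi(v_j,v_y)/(2\eta)$ define a rank-$r$ adapter, up to a term independent of $j$. Apply Theorem 1, take expectations, use Jensen's inequality given $v_y$, and let $d\to\infty$. The result is
$$-\mathbb E_v\log\mathbb E_{v'}e^{-D_\varphi(v',v)/(2\eta)}-\frac r2\le\frac r2\log\frac1{\eta(2-\eta)} .$$
The inner expectation divided by $(4\pi\eta)^{r/2}$ is bounded above, uniformly in $v$ and $\eta$. By Laplace's method, it tends to $e^{-\varphi(v)}\det\nabla^2\varphi(v)^{-1/2}$ as $\eta\to0$. Fatou's lemma gives
$$\mathbb E\varphi(v)+\tfrac12\,\mathbb E\log\det\nabla^2\varphi(v)\le\tfrac r2\log(2\pi e),$$
which is the inverse logarithmic Sobolev inequality. ∎
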